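# Global Pursuit of Penalized Optimal Power Flow by Noisy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known tracking bounds for coordinate descent on the time-varying alternating-current optimal power flow (ACOPF) assume a local Polyak–Łojasiewicz inequality and iterates that stay near an optimum. We show that a noisy version of the method needs neither. We consider the augmented Lagrangian on a network of $N$ buses of bounded degree. Its data and multipliers are bounded and fixed in advance, and the error is measured per bus, in expectation. With voltages lifted to rank $O(1/\varepsilon)$, the method tracks the global optimum of the semidefinite relaxation to error $\varepsilon$ after a transient. The expected work between two data updates is $N^2\,\mathrm{poly}(1/\varepsilon)$ on any such network, and $N\,\mathrm{poly}(1/\varepsilon)$ on planar ones. On planar networks, a rank-one variant tracks the non-convex global optimum itself, with work linear in $N$ but exponential in a power of $1/\varepsilon$. For the general class of locally convex objectives that we analyze, the rank is optimal up to a constant. Within this class, local methods can converge with linear work exactly on the hyperfinite families of networks.

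**Index Terms.** Time-varying optimization, semidefinite programming, coordinate descent, power system analysis.

## I. Introduction

With a large share of renewable generation, the inputs of an optimal power flow can change faster than a solver converges. One response is to run a cheap iteration continuously and replace its data as they arrive. Liu, Bellon, Simonetto, Takáč, and Mareček [1] do this with randomized coordinate descent on an augmented Lagrangian of the ACOPF. They ask how many floating-point operations (flops) are needed between two updates to stay close to the optimum of the current relaxation.

Their answer is local and conditional. It assumes a Polyak–Łojasiewicz (PL) inequality around a minimizer, with an unknown constant, and it assumes that the iterates remain there. As they explain, however, trajectories of optima may bifurcate or jump.

In this article, we give a global answer for a noisy coordinate step. We prove that the *distribution* of the iterate satisfies a PL inequality, up to a small additive term. Its constant depends on the network only through the degree and the size of the pieces into which the network can be cut.

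This has three consequences. Suppose that each bus contributes a smooth convex function of the nearby voltage products, and that each contribution changes by at most $\delta$ per update.

First, on every network of bounded degree, the method tracks the semidefinite programming (SDP) relaxation to expected error $O(\varepsilon)$ per bus at rank $\lceil 1/\varepsilon\rceil$. On planar networks,

$$O\big(N\,\varepsilon^{-4}\log^2(1/\varepsilon)\,\log(1+\delta/\varepsilon)\big)$$

expected flops between updates suffice (Theorems V.5 and VI.2). We use no constraint qualification, genericity, bound on treewidth, or continuity of the optimizer.

Second, a rank-one variant tracks the non-convex global optimum, whether or not the relaxation is exact. Its work is linear in $N$ on planar networks, with an exponential dependence on the accuracy (Theorem V.6).

Third, two features of these results are necessary for this class of objectives. The rank must be of order $1/\varepsilon$, and convergence with linear work requires networks that can be cut into bounded pieces (Theorems VII.1 and VII.2).

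*Remark 1.* The guarantees concern the penalized objective, averaged over buses. They do not certify feasibility at every bus, and they do not cover data or multipliers chosen in response to the iterates. We have not optimized the constants, and we report no experiments.

## II. The Problem

Consider a graph on buses $1,\dots,N$, with degrees at most $\Delta$ and admittance matrix $y$. Let $B_i$ consist of bus $i$ and its neighbors. For a Hermitian matrix $X$, let $X_{[i]}$ be its principal submatrix on $B_i$.

If $x\in\mathbb C^N$ is the vector of voltages and $X=xx^*$, the power injected at bus $i$ is $\sum_j\bar y_{ij}X_{ij}$. Hence the vector $w_i\in\mathbb R^3$ of active power, reactive power, and squared voltage magnitude is linear in $X_{[i]}$. At time $k$, we consider

$$\phi^k(X)=\sum_{i=1}^N f_i^k(X_{[i]}). \tag{1}$$

A typical term is

$$f_i^k=c_i^k(w_i)+\frac\mu2\operatorname{dist}^2\big(w_i-\lambda_i^k/\mu,\ \mathcal Y_i^k\big). \tag{2}$$

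Here $c_i^k$ is a smooth convex cost, $\mu>0$ is a penalty, and $\lambda_i^k$ is a given multiplier. The closed convex set $\mathcal Y_i^k$ encodes the load and the limits on generation and voltage.

The Lagrangian of [1] also has the form (1), once its multipliers are treated as data and its slack variables are minimized out. Each term is then a convex quadratic plus a Moreau envelope of a convex function.

Fix a bound $R\ge1$ on the admissible squared voltage magnitudes, and set

$$Q=(\Delta+1)R,\qquad \mathcal K_i=\{W\succeq0\text{ indexed by }B_i:\ \operatorname{tr}W\le Q+2\}.$$

**Assumption II.1.** Each $f_i^k$ is convex and differentiable. For some $M\ge1$, on $\mathcal K_i$ we have $|f_i^k|\le M$ and $\|\nabla f_i^k\|\le M$, and $\nabla f_i^k$ is $M$-Lipschitz.

**Assumption II.2.** The sequence of data is fixed in advance, although unknown to the algorithm, and $|f_i^k-f_i^{k-1}|\le\delta$ on $\mathcal K_i$ for all $i$ and $k$.

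Thus all loads may change at every update. We may take $\delta\le 2M$.

Throughout, $C$ denotes a positive constant that depends only on $\Delta,R,M$ and may change between occurrences. We use the inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$ and its norm.

### A. A Perspective on the Problem

There are two natural targets, the relaxation [2] and the non-convex problem:

$$\phi^k_{\rm SDP}=\min_{X\succeq0,\ X_{ii}\le R}\phi^k(X),\qquad \phi^k_{\rm AC}=\min_{|x_i|^2\le R}\phi^k(xx^*).$$

With zero multipliers in (2), both are at most the optimal cost of the constrained ACOPF. For non-negative costs, an upper bound on $\phi^k$ therefore bounds both the cost and the mean squared constraint violation.

Call the network **$(\varepsilon,s)$-separable** if deleting at most $\varepsilon N$ lines leaves components of at most $s$ buses. Every network is $(\varepsilon,N)$-separable. Repeated use of separators gives:

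- $s=O(1/\varepsilon)$ for radial networks and networks of bounded treewidth;
- $s=O(1/\varepsilon^2)$ for planar networks [21] and networks excluding a fixed minor [22].

The implied constants depend on $\Delta$ and on the treewidth or the minor. A family is **hyperfinite** [23] if, for every $\varepsilon>0$, one value of $s$ works for all its members.

## III. An Inventory of Approaches

### A. Local Tracking

The bounds in [1], [4], [5] follow a chosen trajectory of optima or Karush–Kuhn–Tucker points from a nearby start. Hallak [6] controls stationarity rather than optimality. Ding, Lavaei, and Arcak [7] give conditions under which the variation of the data moves the iterate off a spurious trajectory.

### B. Low-Rank Factorization

Following Burer and Monteiro [8], one may write $X=VV^*$ with $V\in\mathbb C^{N\times r}$. Mareček and Takáč [3] apply coordinate descent to this form of the ACOPF.

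General exact guarantees take $r$ of the order of the square root of the number of constraints, with generic or perturbed costs [9], [10]. This order is necessary in general [11], although structured costs with diagonal constraints allow smaller ranks [12].

The closest result to ours is that of Mei, Misiakiewicz, Montanari, and Oliveira [13]. For diagonal constraints, second-order critical points have error $O(1/r)$. See [14] for further classes of SDPs, and [15] for a block-coordinate method supplemented by second-order steps. Lemma V.2 borrows from [13] the idea of averaging the Hessian over directions built from a comparison matrix. Li and Erdogdu [16] study Langevin dynamics for diagonal constraints, at a rank that grows with $N$. These results concern static problems.

### C. Sampling and Decomposition

The use of free energy as a Lyapunov function for spin systems goes back to Holley [17]. Recent work extracts guarantees from Markov chains that have not mixed [18], [19], and we follow this principle. Our step is a one-coordinate version of the proximal sampler [20].

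Approximation by explicit decomposition is classical [21]; see [24] for polynomial problems of bounded treewidth. In particular, a solver that cuts a planar network and solves every piece afresh also has cost linear in $N$. Our contribution concerns the running coordinate method. It computes no partition and no eigenvector, and its lifted version also works on networks that have no good partition.

## IV. One Approach Elaborated: A Noisy Coordinate-Descent Algorithm

We omit $k$ when it is fixed. The function $\phi(VV^*)$ typically grows quartically, so we first modify it outside the admissible range of voltages.

Let $\psi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. For $W\succeq0$, put $\tau=\operatorname{tr}W$ and $\sigma=1+\psi(\tau-Q-1)$. Define

$$\tilde f_i(W)=\sigma f_i(W/\sigma)+K(\sigma-1)+K\psi(\tau-Q), \tag{3}$$

where $K=4M(\Delta+1)^2(Q+3)$. Set

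$$\tilde\phi(X)=\sum_i\tilde f_i(X_{[i]}),\qquad \mathcal L(V)=\tilde\phi(VV^*).$$

Note that $\tilde\phi(X)=\phi(X)$ whenever $X\succeq0$ and all $X_{ii}\le R$.

We identify $V\in\mathbb C^{N\times r}$ with its $d=2Nr$ real coordinates $v_1,\dots,v_d$. Lemma V.2 provides a Lipschitz constant $\Lambda\ge1$ for $\nabla\mathcal L$ that depends only on $\Delta,R,M$. Given a temperature $T>0$, a *noise variable* is a fresh centered Gaussian of variance $T/(2\Lambda)$.

**Algorithm 1: Noisy coordinate descent for ACOPF pursuit**

*Input:* rank $r$, temperature $T$, number $m$ of steps per update, and any $V$ with $\|V\|^2\le RN$.

1. Add a noise variable to every coordinate of $V$.
2. For $k=1,2,\dots$:
   - Repeat $m$ times:
     - Choose $j\in\{1,\dots,d\}$ uniformly, and let $z$ be $v_j$ plus a noise variable.
     - Replace $v_j$ by a sample from the density proportional to $e^{-U(t)/T}$, where
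       $$U(t)=\mathcal L^k(V\text{ with }v_j=t)+\Lambda(t-z)^2. \tag{4}$$
   - Call bus $i$ *high* if $\operatorname{tr}(VV^*)_{[i]}>Q+1$. Let $\hat V$ be a copy of $V$ with the rows in $B_i$ set to zero for every high $i$.
   - Report $\hat X^k=\hat V\hat V^*$ in factored form.

As $T\to0$, the step becomes a proximal coordinate-descent step. Section VI shows how to draw the sample exactly.

## V. Tracking Errors and Convergence Rates

Assumption II.1 is in force throughout. We first record what the modification (3) achieves.

**Lemma V.1.** On the positive semidefinite cone, $\tilde f_i$ is convex and $\|\nabla\tilde f_i\|\le C$. The local Lipschitz constant of $\nabla\tilde f_i$ is at most $C/(1+\tau)$. Moreover, with $\tau_i=\operatorname{tr}(VV^*)_{[i]}$,

$$\|V\|^2\le\sum_i\tau_i\le\mathcal L(V)+CN,\qquad \phi(\hat V\hat V^*)\le\mathcal L(V). \tag{5}$$

*Proof.* We have $\sigma\ge\max\{1,\tau-Q-\frac12\}$. Hence $W/\sigma\in\mathcal K_i$ and $1+\tau\le C\sigma$.

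The function $(W,a)\mapsto af_i(W/a)+Ka$ is jointly convex for $a>0$. Whenever $W/a\in\mathcal K_i$, its derivative in $a$ is at least $K-M(Q+3)\ge0$. Since $\sigma$ is convex in $W$, it follows that $\tilde f_i$ is convex.

Writing $\bar W=W/\sigma$, we have

$$\nabla\tilde f_i=\nabla f_i(\bar W)+\Big[\sigma'\big(f_i(\bar W)-\langle\nabla f_i(\bar W),\bar W\rangle+K\big)+K\psi'(\tau-Q)\Big]I.$$

The derivative of $W\mapsto\bar W$ has norm at most $C/\sigma$. Both $\sigma'$ and $\psi'(\tau-Q)$ are bounded, Lipschitz, and constant for $\tau\ge Q+2$. This proves the two derivative bounds.

Next, $\tilde f_i\ge-M+(K-M)(\sigma-1)\ge\tau-C$, which gives the first part of (5).

For the second part, a high bus has $\tilde f_i\ge-M+K/2$, and any other bus has $\tilde f_i\ge f_i\ge-M$. Every block of $\hat V\hat V^*$ lies in its set $\mathcal K_i$, so every reported term is at most $M$. Zeroing the rows in one set $B_i$ affects at most $(\Delta+1)^2$ terms. Each high bus thus contributes at most $2M(\Delta+1)^2-K/2\le0$ to $\phi(\hat V\hat V^*)-\mathcal L(V)$. ∎

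**Lemma V.2.** The gradient $\nabla\mathcal L$ is $\Lambda$-Lipschitz for some $\Lambda\le C$, and $\nabla\mathcal L(0)=0$. Let $Y\succeq0$ satisfy $Y_{ii}\le R$, and write $S=\nabla\tilde\phi(VV^*)$. Then, for almost every $V$,

$$\operatorname{div}(Y\nabla\mathcal L)\le4r\langle S,Y\rangle+CN. \tag{6}$$

*Proof.* The gradient $\nabla\mathcal L=2SV$ is locally Lipschitz, and hence differentiable almost everywhere. At such a point, expanding $\mathcal L(V+tD)$ and using Lemma V.1 gives

$$0\le\nabla^2\mathcal L[D,D]-2\langle S,DD^*\rangle\le C\sum_i\frac{\|(VD^*+DV^*)_{[i]}\|^2}{1+\tau_i}. \tag{7}$$

The $i$-th numerator is at most $4\tau_i\|D_{B_i}\|^2$, where $D_{B_i}$ consists of the rows in $B_i$. Also $|\langle S,DD^*\rangle|\le C\sum_i\|D_{B_i}\|^2$. Each row belongs to at most $\Delta+1$ sets $B_i$, so the Hessian is bounded by a constant $\Lambda$.

Write $Y=\sum_a u_au_a^*$. Consider the directions $D=\omega u_ae_c^{\mathsf T}$, for all $a$, all columns $c\le r$, and $\omega\in\{1,\mathrm i\}$. We have $YA=\sum_D\langle D,A\rangle D$ for every $A$, and therefore

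$$\operatorname{div}(Y\nabla\mathcal L)=\sum_D\nabla^2\mathcal L[D,D].$$

Now $\sum_DDD^*=2rY$. The $i$-th numerators in (7) sum to at most $8\tau_i\operatorname{tr}Y_{[i]}\le8Q\tau_i$. Summing (7) over $D$ proves (6). ∎

The first term of (6) grows with the rank, while the second does not. This is the source of the error $1/r$.

We now pass to distributions. Let $h$ denote differential entropy, and let $h_0$ be the entropy of a noise variable. For a law $\rho$ of $V$, define

$$H(\rho)=h(V)-dh_0,\qquad F(\rho)=\mathbb E\mathcal L(V)-TH(\rho).$$

We consider laws with finite entropy and finite second moment. Equivalently, they have finite relative entropy with respect to the Gibbs law $\pi\propto e^{-\mathcal L/T}$, and $F$ is $T$ times that relative entropy plus a constant.

Let $P_j$ be the step on coordinate $j$. It preserves $\pi$, so it preserves this class of laws, and

$$G_j:=F(\rho)-F(\rho P_j)\ge0.$$

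The next lemma shows that the step gains almost as much as any small prescribed move of its coordinate, even one that depends on the unknown optimum.

**Lemma V.3.** Let $\xi:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $|\partial_j\xi_j|\le A$ for all $j$. For $0<\alpha\le1/(2A)$,

$$\frac1\alpha\sum_jG_j\ge\mathbb E\big[\langle\nabla\mathcal L,\xi\rangle-T\operatorname{div}\xi\big]-\frac{3\Lambda\alpha}2\,\mathbb E\|\xi\|^2-\alpha TdA^2. \tag{8}$$

Furthermore,

$$-TH(\rho)\le\sum_jG_j+\frac{Td}2. \tag{9}$$

*Proof.* Fix $j$, and let $V_{-j}$ denote the other coordinates. For a joint law of $(V,z)$, put

$$J=\mathbb E\big[\mathcal L(V)+\Lambda(v_j-z)^2\big]-Th(V,z)+T(d+1)h_0-\frac T2.$$

Recall the Gibbs variational principle: an expected energy minus $T$ times the entropy is minimized by the density proportional to $e^{-\text{energy}/T}$. We use it twice.

- Conditionally on $V$, it shows that $J\ge F(\text{law of }V)$, with equality when $z$ is $v_j$ plus a noise variable.
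- Conditionally on $(V_{-j},z)$, it shows that the resampling (4) minimizes $J$ among all ways of changing $v_j$.

Consequently, $G_j$ is at least the decrease of $J$ under any competing change of $v_j$.

For (8), use $v_j'=v_j-\alpha\xi_j(V)$. This is an increasing bi-Lipschitz map of $v_j$, so the entropy changes by $\mathbb E\log(1-\alpha\partial_j\xi_j)$. The function $\mathcal L$ changes by at most $-\alpha\xi_j\partial_j\mathcal L+\Lambda\alpha^2\xi_j^2/2$.

Since $v_j-z$ is centered and independent of $V$, the expected quadratic term grows by exactly $\Lambda\alpha^2\mathbb E\xi_j^2$. Using $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$, we obtain

$$G_j\ge\alpha\,\mathbb E[\xi_j\partial_j\mathcal L-T\partial_j\xi_j]-\tfrac32\Lambda\alpha^2\,\mathbb E\xi_j^2-T\alpha^2A^2.$$

Summation over $j$ gives (8).

For (9), let $v_j'$ be $z$ plus a new noise variable. The expected quadratic term is unchanged, and $\mathbb E\mathcal L$ grows by at most $T/2$. The joint entropy changes from $h(V)+h_0$ to at least $h(V_{-j})+2h_0$. Thus

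$$G_j\ge T\big(h_0-h(v_j\mid V_{-j})\big)-T/2.$$

Finally, $\sum_jh(v_j\mid V_{-j})\le h(V)$, by the chain rule and because conditioning reduces entropy. ∎

From now on, let $0<\varepsilon\le1/3$, and run Algorithm 1 with

$$r=\lceil1/\varepsilon\rceil,\qquad\theta=\frac{\varepsilon}{\log(1/\varepsilon)},\qquad T=\frac\theta r. \tag{10}$$

Then $Td=2\theta N$, $\theta\le\varepsilon$, and $\theta\log(1/\theta)\le2\varepsilon$. The following inequality replaces the PL assumption of [1].

**Theorem V.4 (Global PL inequality in distribution).** Suppose that the network is $(\varepsilon,s)$-separable, with $s\ge1/\varepsilon$. Every law $\rho$ with finite entropy and second moment satisfies

$$F(\rho)-\phi_{\rm SDP}\le C_1\varepsilon N+\frac{C_1s}\theta\sum_jG_j, \tag{11}$$

where $C_1\ge1$ depends only on $\Delta,R,M$.

*Proof.* Take an optimizer for $\phi_{\rm SDP}$, and set its entries between different components to zero. The resulting matrix $Y$ is positive semidefinite, has $Y_{ii}\le R$, and has operator norm at most $sR$. The block at $i$ changes only if $i$ is an endpoint of a deleted line. Hence

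$$\tilde\phi(Y)=\phi(Y)\le\phi_{\rm SDP}+4M\varepsilon N.$$

We apply (8) to the field

$$\xi(V)=\frac12V+\frac1{4\theta}\,Y\nabla\mathcal L(V).$$

Put $\Xi=\langle\nabla\mathcal L,Y\nabla\mathcal L\rangle\ge0$. By (6) and the convexity of $\tilde\phi$,

$$\begin{aligned}\langle\nabla\mathcal L,\xi\rangle-T\operatorname{div}\xi
&\ge\langle S,VV^*-Y\rangle+\frac{\Xi}{4\theta}-\theta N-\frac{CN}r\\
&\ge\mathcal L(V)-\phi_{\rm SDP}+\frac{\Xi}{4\theta}-C\varepsilon N.
\end{aligned} \tag{12}$$

It remains to bound the last two terms of (8). Since $\|Y\nabla\mathcal L\|^2\le sR\,\Xi$,

$$\|\xi\|^2\le\frac12\|V\|^2+\frac{sR}{8\theta^2}\,\Xi. \tag{13}$$

Changing $v_j$ affects only the rows of $\nabla\mathcal L$ within distance two of its bus. There are at most $(\Delta+1)^2$ such rows, and all entries of $Y$ have modulus at most $R$. We may therefore take $A=C/\theta$, independently of $s$.

Choose $\alpha=\theta/(C's)$, with $C'$ a large constant, so that

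$$\alpha A\le\tfrac12,\qquad\tfrac34\Lambda\alpha\le\tfrac12,\qquad\tfrac32\Lambda\alpha\cdot\frac{sR}{8\theta^2}\le\frac1{4\theta}.$$

In (8), the term in $\Xi$ from (12) now absorbs the one from (13). Also, $\alpha TdA^2\le CN/s\le C\varepsilon N$.

Write $g=\mathbb E\mathcal L-\phi_{\rm SDP}$. Since $|\phi_{\rm SDP}|\le MN$, (5) gives $\mathbb E\|V\|^2\le g+CN$. Thus (8) becomes

$$\frac1\alpha\sum_jG_j\ge\big(1-\tfrac34\Lambda\alpha\big)g-C\varepsilon N.$$

It follows that $g\le(2/\alpha)\sum_jG_j+C\varepsilon N$. Adding (9) proves (11). ∎

We can now allow the data to move.

**Theorem V.5 (Tracking the relaxation).** Let Assumptions II.1 and II.2 hold, and let the network be $(\varepsilon,s)$-separable, with $s\ge1/\varepsilon$. There is $C_0=C_0(\Delta,R,M)$ with the following property. Put

$$m_0=C_0\,Ns\,\varepsilon^{-2}\log(1/\varepsilon).$$

If $m\ge m_0\log(1+\delta/\varepsilon)$, then Algorithm 1 with the parameters (10) satisfies, at every time $k\ge1$,

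$$\frac{\mathbb E\,\phi^k(\hat X^k)-\phi^k_{\rm SDP}}N\le C\big(\varepsilon+e^{-km/m_0}\big). \tag{14}$$

*Proof.* For the current law and data, set

$$w=\Big(\frac{F(\rho)-\phi_{\rm SDP}}N-C_1\varepsilon\Big)_+.$$

Initially $H=0$ and $\mathbb E\mathcal L\le\mathcal L(0)+\frac\Lambda2\mathbb E\|V\|^2\le CN$. Hence $w_0\le C$, where we take $\phi^0=\phi^1$.

We first relate $w$ to the error $g=\mathbb E\mathcal L-\phi_{\rm SDP}$. Gaussians maximize entropy at a given second moment, so

$$TH\le\theta N\log\frac{\Lambda\,\mathbb E\|V\|^2}{\theta N}\le\theta N\log\frac\Lambda\theta+\theta(g+CN).$$

Since $g=F-\phi_{\rm SDP}+TH$ and $\theta\le1/3$, we get

$$g\le(2w+C\varepsilon)N. \tag{15}$$

Next, $F$ is convex in $\rho$, so a step on a random coordinate lowers it by at least $d^{-1}\sum_jG_j$. By (11), the step multiplies $w$ by at most $1-1/n_0$, where $n_0=C_1sd/\theta$.

For a data update, (3) and (5) give

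$$|\mathcal L^k-\mathcal L^{k-1}|\le\delta\sum_i(1+\tau_i)\le\delta(\mathcal L^{k-1}+CN).$$

The target $\phi_{\rm SDP}$ changes by at most $\delta N$. By (15), the update therefore raises $w$ by at most $C_2\delta(1+w)$, for a constant $C_2\ge1$.

Put $a=C_2\delta/\varepsilon$ and $q=e^{-m/(2n_0)}$. Choose $C_0$ so that $m_0\ge2C_2n_0$. The condition on $m$ then implies $q\le1/(1+a)$. The values of $w$ at the ends of consecutive periods satisfy

$$w_k\le q^2\big((1+a)w_{k-1}+a\varepsilon\big)\le qw_{k-1}+(1-q)\varepsilon. \tag{16}$$

Hence $w_k\le\varepsilon+w_0e^{-km/m_0}$. Combining this with (15) and the last inequality of (5) proves (14). ∎

For the non-convex target, we use the following **rank-one variant**. Let $\nu$ be the uniform law on $\{x\in\mathbb C^N:|x_i|^2\le R\}$, and start from $\nu$. At each step, choose a bus $i$ uniformly. Resample $x_i$ on its disc, with density proportional to $e^{-\phi^k(xx^*)/\theta}$.

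**Theorem V.6 (Tracking the non-convex optimum).** Under the assumptions of Theorem V.5, put $m_1=Ne^{C_3s/\theta}$ for a suitable $C_3=C_3(\Delta,R,M)$. If the rank-one variant takes $m\ge m_1\log(1+\delta/\varepsilon)$ steps per update, then its iterate $x^k$ at the end of period $k$ satisfies

$$\frac{\mathbb E\,\phi^k(x^kx^{k*})-\phi^k_{\rm AC}}N\le C\big(\varepsilon+e^{-km/m_1}\big).$$

*Proof.* Now let $F(\rho)=\mathbb E\phi+\theta\,\mathrm{KL}(\rho\|\nu)$, which is at least $\mathbb E\phi$, and let $\pi\propto e^{-\phi/\theta}\nu$. For a set $P$ of buses, let $\rho_P$ and $\pi_P$ be the conditional laws of $x_P$ given the other voltages. Put $G_P=\theta\,\mathbb E\,\mathrm{KL}(\rho_P\|\pi_P)$. Resampling bus $i$ lowers $F$ by exactly $G_{\{i\}}$.

Let $P$ be a component of the separated network, and let $\phi_P(x)$ be the sum of the terms $f_i$ for which $B_i$ meets $P$. The oscillation of $\phi_P$ is at most $Cs$. We claim that

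$$G_P\le e^{Cs/\theta}\sum_{i\in P}G_{\{i\}}. \tag{17}$$

This is the perturbation argument of Holley and Stroock [25]. Under a product measure, the entropy of a function $b\ge0$ is at most the sum of its expected one-coordinate entropies. Each of these quantities is an infimum of integrals of

$$b\log(b/c)-b+c\ge0,$$

where $c>0$ is constant, or independent of the relevant coordinate. Passing from $\nu_P$ to $\pi_P$ thus costs at most the ratio of the largest to the smallest value of $d\pi_P/d\nu_P$. Taking $b=d\rho_P/d\pi_P$ gives (17).

On the other hand,

$$G_P=\mathbb E\Big[\phi_P(x)+\theta\,\mathrm{KL}(\rho_P\|\nu_P)+\theta\log\!\int e^{-\phi_P/\theta}\,d\nu_P\Big].$$

Let $x^\star$ attain $\phi_{\rm AC}$. Restrict the integral to $|x_i-x_i^\star|\le\theta$ for $i\in P$, a set of measure at least $(\theta^2/4R)^{|P|}$. The last term is then at least $-\phi_P(x^\star_P,x_{P^c})-C\varepsilon|P|$.

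Now sum over the components. By the chain rule and convexity of relative entropy, the expected conditional relative entropies sum to at least $\mathrm{KL}(\rho\|\nu)$. Every $f_i$ with $B_i$ inside one component occurs exactly once. The remaining terms number at most $2\varepsilon N$, and each occurs at most $\Delta+1$ times. Therefore

$$\sum_PG_P\ge F(\rho)-\phi_{\rm AC}-C\varepsilon N.$$

With (17), this is the analogue of (11). Initially $F-\phi_{\rm AC}\le2MN$, and an update raises this difference by at most $2\delta N$. The recursion (16), with $n_0=Ne^{Cs/\theta}$, completes the proof. ∎

*Remark 2.* Under Assumption II.1, no algorithm achieves the rank-one guarantee in time polynomial in $N/\varepsilon$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Indeed, consider

$$\sum_i(X_{ii}-1)^2+\sum_{\text{lines }ij}\big(\operatorname{Re}X_{ij}+\tfrac12\big)^2.$$

Its rank-one minimum is zero if the network is 3-colorable. At a point of value below $1/(CN^2)$, rounding the phase differences along a spanning forest to $\pm2\pi/3$ yields a coloring. The coloring problem is NP-complete for planar graphs of degree at most four [26].

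## VI. Per-Iteration Complexity

We count real arithmetic operations, as in [1]. We also charge constant cost for elementary functions, Gaussian and uniform draws, and evaluations of one $f_i$ or its gradient. Reading data and writing output are not counted.

**Lemma VI.1.** In the setting of Theorem V.5, a step of Algorithm 1 can be performed exactly in $C\log(1/\varepsilon)$ expected flops.

*Proof.* Store the blocks $(VV^*)_{[i]}$. One coordinate affects at most $\Delta+1$ blocks, and each affected entry is updated in constant time. Thus $U'$ and differences of $U$ cost $C$ flops, independently of $N$ and $r$.

By Lemma V.2, $\Lambda\le U''\le3\Lambda$ almost everywhere. The iteration $t\leftarrow t-U'(t)/(2\Lambda)$ therefore at least halves $|U'|$. Start it from $v_j$, and stop at a point $t_0$ with $U'(t_0)^2\le\Lambda T$.

The proof of Theorem V.5 shows that $w\le C$, and hence $\mathbb E\|V\|^2\le CN$, at every step. Averaging over $j$ and $z$,

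$$\frac{\mathbb E\,U'(v_j)^2}{\Lambda T}\le\frac{\Lambda\,\mathbb E\|V\|^2}{Td}+2\le\frac C\theta.$$

By Jensen's inequality, the expected number of iterations is at most $C\log(1/\varepsilon)$.

Finally, use rejection sampling with the Gaussian envelope given by

$$U(t)\ge U(t_0)+U'(t_0)(t-t_0)+\tfrac\Lambda2(t-t_0)^2.$$

The matching upper bound, with $3\Lambda$ in place of $\Lambda$, shows that the acceptance probability is at least $e^{-1/3}/\sqrt3$. ∎

Multiplying by the number of steps answers the question of [1].

**Theorem VI.2.** Under the assumptions of Theorem V.5, Algorithm 1 achieves

$$\limsup_{k\to\infty}\frac{\mathbb E\,\phi^k(\hat X^k)-\phi^k_{\rm SDP}}N\le C\varepsilon$$

with an expected number of flops between two updates of at most

$$C\log(1/\varepsilon)\,\Big(1+Ns\,\varepsilon^{-2}\log(1/\varepsilon)\log(1+\delta/\varepsilon)\Big).$$

*Proof.* Take $m=1+\lfloor m_0\log(1+\delta/\varepsilon)\rfloor$, and apply Theorem V.5 and Lemma VI.1. ∎

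For $\delta\le\varepsilon$, the main term is proportional to the drift. Table I lists the resulting bounds. A step of the rank-one variant costs $e^{C/\theta}$ expected flops, by rejection from the uniform law.

**Table I.** Expected flops between updates for error $O(\varepsilon)$ per bus, on networks of bounded degree with $N\ge1/\varepsilon$. Constants and logarithms of $1/\varepsilon$ are omitted.

| Network | Relaxation | Non-convex problem |
|---|---|---|
| Radial, or bounded treewidth | $N\varepsilon^{-3}$ | $N\exp\tilde O(\varepsilon^{-2})$ |
| Planar, or excluding a fixed minor | $N\varepsilon^{-4}$ | $N\exp\tilde O(\varepsilon^{-3})$ |
| Arbitrary | $N^2\varepsilon^{-2}$ | $\exp\tilde O(N/\varepsilon)$ |

## VII. Lower Bounds

The instances in this section are constant in time. They satisfy Assumption II.1, with $M$ depending only on $\Delta$ and $R$. We do not claim that they have the particular form (2).

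The first result shows that the error $1/r$ reached by Algorithm 1 is, in the worst case, the best that rank $r$ permits. It uses the expander replacement of Papadimitriou and Yannakakis [27].

**Theorem VII.1.** Let $\Delta\ge4$. For every $r$, there are arbitrarily large instances with $\phi_{\rm SDP}=0$ such that

$$\phi(VV^*)\ge\frac N{Cr}$$

for every $V\in\mathbb C^{N\times r}$ whose rows have squared norm at most $Q+2$.

*Proof.* Take $n$ copies of a cubic expander on $n-1$ vertices, with spectral gap bounded below by an absolute constant. Join every two copies by one line, using each vertex once. Then $N=n(n-1)$. Let

$$\phi(X)=\sum_i(X_{ii}-1)^2+\sum_{ij\text{ within copies}}(X_{ii}+X_{jj}-2\operatorname{Re}X_{ij})+\sum_{ij\text{ between copies}}|X_{ij}|^2,$$

where the last two sums run over lines. Assigning orthonormal vectors to the copies gives $\phi=0$.

Given $V$, let $a_u$ be the mean of the rows in copy $u$, and let $A$ be the Gram matrix of these means. The spectral gap gives

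$$\sum_u\sum_{i\in u}\|V_i-a_u\|^2\le C\phi.$$

Since the rows are bounded, the lines between copies then give $\sum_{u\ne v}|A_{uv}|^2\le C\phi$.

From $t\ge\frac34-(t-1)^2$, we also obtain $(n-1)\operatorname{tr}A\ge\frac34N-C\phi$. So either $\phi\ge N/C$, or $\operatorname{tr}A\ge n/2$. In the latter case, $\operatorname{rank}A\le r$ implies

$$\frac{n^2}{4r}\le\frac{(\operatorname{tr}A)^2}r\le\|A\|^2\le Cn+C\phi.$$

The claim follows once $n$ exceeds a large constant times $r$. ∎

The second result identifies the networks on which linear work is possible. Call a method **local** if it has the following properties.

- It keeps one row, of any length, per bus, and starts independently of the data.
- Each step changes the row of a uniformly random bus $i$. It uses only fresh randomness, the rows within distance two, and the terms $f_l$ with $l\in B_i$.
- Each reported row is a function of the rows within distance two, and has squared norm at most $Q+2$.

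Both of our methods are local. Related limits of local algorithms for SDPs on random graphs appear in [28].

**Theorem VII.2.** For a family of networks of degree at most $\Delta$, the following are equivalent.

1. The family is hyperfinite.
2. For every $\varepsilon>0$, there are an integer $E$ and a local method that, after $EN$ steps, has expected error at most $\varepsilon N$ on every network of the family, for all constant data satisfying Assumption II.1.

This holds whether the error is measured against $\phi_{\rm SDP}$ or against $\phi_{\rm AC}$.

*Proof.* Theorems V.5 and V.6 show that 1 implies 2.

Suppose that 1 fails. There is then $\varepsilon_0\in(0,1]$ such that, for every $s$, some member is not $(\varepsilon_0,s)$-separable. Fix $E$. We will choose $s$ last.

*An expanding subnetwork.* Repeatedly remove a set $A$ of at most $s$ buses that has fewer than $\varepsilon_0|A|/2$ lines to the rest of the remaining network. At most $\varepsilon_0N/2$ lines are cut in total.

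The subnetwork $\mathcal H$ left at the end has $n>\varepsilon_0N/\Delta$ buses. Otherwise, deleting its lines too would separate the network. Every set $A$ of at most $s$ buses of $\mathcal H$ has at least $\varepsilon_0|A|/2$ outgoing lines in $\mathcal H$.

Let $\mathsf L$ be the Laplacian of $\mathcal H$, and put $\gamma=\varepsilon_0^2/(8\Delta)$. Cheeger's argument, applied to the level sets of $u^2$, gives $u^{\mathsf T}\mathsf Lu\ge\gamma\|u\|^2$ for every real $u$ supported on at most $s$ buses.

The matrix $W=I-\mathsf L/(2\Delta)$ is positive semidefinite. The entry $(W^t)_{ii}$ depends only on the principal submatrix of $W$ on the ball of radius $t$ around $i$. If $s\ge(\Delta+1)^t$, it follows that $(W^t)_{ii}\le(1-\gamma/(2\Delta))^t$. Taking the trace shows that $\mathsf L$ has at most $n\beta^t$ eigenvalues below $\gamma/2$, where

$$\beta=\frac{1-\gamma/(2\Delta)}{1-\gamma/(4\Delta)}<1.$$

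*The instance.* Draw independent uniform signs $\zeta_i$, and let

$$\phi(X)=\sum_{i\in\mathcal H}(X_{ii}-1)^2+\sum_{\text{lines }ij\text{ of }\mathcal H}(X_{ii}+X_{jj}-2\zeta_i\zeta_j\operatorname{Re}X_{ij}).$$

Both targets are zero, attained at $X=\zeta\zeta^{\mathsf T}$.

*Locality.* Call $i\in\mathcal H$ *exceptional* if there are $\ell$ steps, taken in decreasing order of time, with the first bus within distance two of $i$ and each further bus within distance two of its predecessor. Let $b$ be the number of exceptional buses. A union bound gives

$$\mathbb Eb\le n\,\frac{\big(E(\Delta+1)^2\big)^\ell}{\ell!}. \tag{18}$$

Condition on the starting point and the sequence of chosen buses. Let $u_i$ be $\zeta_i$ times the reported row at $i$, or zero if $i$ is exceptional. Then $u_i$ depends only on the signs and random draws within distance $2\ell$ of $i$.

Replacing $\zeta$ by $-\zeta$ leaves the data unchanged, so $\mathbb Eu_i=0$. The positive semidefinite matrix $Z_{ij}=\mathbb E\langle u_i,u_j\rangle$ therefore vanishes at distances above $4\ell$. Its operator norm is at most $C(\Delta+1)^{4\ell}$. From the form of $\phi$,

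$$\langle\mathsf L,Z\rangle\le\mathbb E\phi+Cb,\qquad\operatorname{tr}Z\ge\tfrac34n-\mathbb E\phi-Cb.$$

The eigenvalue count gives

$$\langle\mathsf L,Z\rangle\ge\frac\gamma2\Big(\operatorname{tr}Z-C(\Delta+1)^{4\ell}\,n\beta^t\Big).$$

Combine these three inequalities and remove the conditioning. First choose $\ell$ so that (18) is a sufficiently small multiple of $\gamma n$. Then choose $t$ so that $C(\Delta+1)^{4\ell}\beta^t\le\frac14$, and take $s=(\Delta+1)^t$. We obtain

$$\mathbb E\phi\ge\frac{\gamma n}8\ge\frac{\gamma\varepsilon_0}{8\Delta}\,N.$$

This bound does not depend on $E$, and some fixed choice of signs attains it. Scaling $\phi$ by a constant meets any prescribed value of $M$. Hence 2 fails. ∎

## VIII. Conclusions

With noise in the coordinate step, an approximate PL inequality holds globally for the law of the iterate. On networks of bounded degree, this gives tracking of the penalized relaxation, in expectation and per bus, for every bounded load trajectory fixed in advance. The rank does not depend on the size of the network, and the work is linear on hyperfinite families. On those families, the non-convex optimum can be tracked as well, at an exponential price in the accuracy.

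Three questions remain open: the best exponents in Table I, whether $N^2$ can be replaced by $N\operatorname{polylog}N$ on arbitrary networks, and how to include multipliers that are updated from the iterates.
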